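# Optimizing Distributed Training Time under Heavy-Tailed Delays Using Reserve Replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient codes store data redundantly so that a taskmaster need not wait for slow machines. Halbawi, Azizan-Ruhi, Salehi and Hassibi tuned the redundancy of their Reed–Solomon code against Pareto delays. We ask how fast *any* method can train with a given redundancy under such delays. For smooth nonconvex losses at high accuracy, we determine the answer up to logarithmic factors for every fixed storage load $d$, every tail index $\xi>1$, and every ratio $\Lambda$ between the smoothness constants of a data chunk and of the whole loss. The lower bound covers all data placements and all randomized first-order algorithms, coded or uncoded, synchronous or asynchronous. With $n$ workers and $\Lambda\le\sqrt n$, the optimal slowdown is

$$\max\Big\{1,\ \frac{\Lambda}{n}\,n^{1/(2\xi(1-(2/3)^d))}\Big\},$$

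so a bounded load removes the polynomial cost of stragglers. No bounded load does so when $\Lambda$ is polynomially larger than $\sqrt n$. Exact gradient coding is optimal when $\Lambda\ge n$, and polynomially suboptimal when $\Lambda$ is polynomially smaller than $n$.

## 1 Introduction

A distributed gradient method can respond to a slow machine in three ways. It can wait, it can proceed with missing or stale information, or it can obtain the same information from another machine. Gradient coding [2] takes the third route and pays for it in storage and computation.

Halbawi et al. [1] constructed gradient codes for all parameters and asked which parameters minimize the running time when delays are heavy-tailed. They optimized within their own family of codes and compared the result experimentally with ignoring the stragglers. This leaves the underlying question open. An optimizer does not need an exact gradient at every step, so the best exact code need not give the fastest training. Is redundancy necessary at all, and what does each additional replica buy?

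We answer these questions by computing the minimax training time in the delay model of [1]. Two ideas lead to the optimal scheme. First, a chunk that has lost some replicas to long delays should be queried less often, because every query puts another replica at risk. Second, the random times at which stragglers return can serve as a sampling device, which removes the bias that stragglers otherwise cause.

### 1.1 Related Work

Exact gradient codes were introduced by Tandon et al. [2] and developed in [1, 3, 4]. For random stragglers, [5, 6] bound the resources needed to recover one gradient, and [7] compares the running times of particular exact and approximate schemes. These results do not bound the training time of arbitrary algorithms.

Such bounds are the subject of the time-complexity theory of Tyurin and Richtárik [8]. The closest works allow arbitrary worker speeds [9], finite sums that every worker can access in full [10], heavy-tailed jobs that can be cancelled [11], and random jobs that cannot [12]. None of them optimizes over redundant placements. To our knowledge, the optimal training time as a function of the load was not known.

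Our scheme uses the fractional repetition placement of [2], recursive and nested variance reduction [13, 14, 15], and inverse-probability weighting [16]. Our lower bound adapts the hidden chains of Carmon et al. [17]. Spreading each hidden direction over all components is the idea behind the finite-sum lower bound of Peng, Tang and Jia [18]. We combine such hiding at several scales with a scheduling argument. The proofs use none of these papers as a black box.

### 1.2 Statement of Contributions

1. We prove a lower bound on training time that holds for all placements and algorithms. It shows when redundancy is unavoidable.
2. We give a scheme that matches the bound up to logarithmic factors. Its decoder is a weighted sum of the received messages.
3. We locate the transition at $\Lambda=\sqrt n$ between the regime where a bounded load suffices and the regime where it does not, and compute the smallest sufficient load.

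Section 2 states the main theorem. Sections 3 and 4 describe the scheme, Section 5 proves both time bounds, and Section 6 evaluates the formula. The supporting propositions are proved in the appendix.

## 2 Preliminaries

### 2.1 Problem Setup

There are $n$ workers and $n$ data chunks, and the loss is

$$F(\beta)=\frac1n\sum_{c=1}^n f_c(\beta),\qquad \beta\in\mathbb R^p .$$

An instance is *admissible* if $F$ is $L$-smooth, $F(0)-\inf F\le\Delta$, and each $f_c$ is $\Lambda L$-smooth. Here $1\le\Lambda\le\infty$, and $\Lambda=\infty$ requires only differentiability of the $f_c$. The goal is a point with $\|\nabla F\|\le\varepsilon$. Gradient descent needs order

$$K=L\Delta/\varepsilon^2$$

steps to find one.

A *placement* stores at most $d$ chunks on each worker and gives every chunk at least one holder. In the notation of [1], $k=n$ and $w=d$.

A *job* sends one or two points to an idle worker, which returns the values and gradients of its chunks at those points. Following [1], a job lasts

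$$D=t_c+Z,\qquad \Pr(Z>t)=(t_0/t)^\xi\quad(t\ge t_0),$$

where $t_c\ge0$ is the computation time. Each duration is independent of everything that precedes the job. We do not charge for the taskmaster's arithmetic.

Since [1] analyzes one iteration, we must also specify what happens to a late job: it cannot be cancelled, and its worker stays busy until it ends. If a delay could be discarded and redrawn, timeouts alone would eliminate the heavy tail.

A *scheme* is a placement together with a randomized algorithm that starts jobs using everything received so far. It may know all the parameters above. Let $T^*$ be the infimum of the deadlines by which some scheme outputs a point with $\|\nabla F\|\le\varepsilon$, with probability at least $2/3$, on every admissible instance of every dimension.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $\xi$.

### 2.2 Computational Trade-offs

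Put

$$A=\max\{1,n/\Lambda\},\qquad \Gamma=1+\log_2A,\qquad c_j=j+2-2(2/3)^{d-j},$$

and define

$$\tau(a)=\min_{0\le j\le d}\ \frac1a\left(\frac{n\,a^{j+2}}{A^2}\right)^{1/(\xi c_j)},\qquad \tau_*=\max\Big\{1,\ \max_{1\le a\le A}\tau(a)\Big\}. \tag{1}$$

**Theorem 1.** *Fix an integer $d\ge1$ and a tail index $\xi>1$. For every $n$ divisible by $d$, every $\Lambda\in[1,\infty]$ and every $K\ge Cn$,*

$$c\,K\,(t_c+t_0\tau_*)\ \le\ T^*\ \le\ C\,\Gamma^4K\,(t_c+t_0\tau_*).$$

Thus $\tau_*$ is the unavoidable slowdown caused by stragglers.

**Corollary 1.**

*(a) If $\Lambda\le\sqrt n$, then $\tau_*=\max\{1,(\Lambda/n)\,n^{1/(\xi c_0)}\}$. In particular, for $\Lambda=n^\lambda$ with $0\le\lambda\le1/2$ and $n>1$, we have $\tau_*=1$ exactly when*

$$d\ \ge\ \log_{3/2}\frac{2\xi(1-\lambda)}{2\xi(1-\lambda)-1}.$$

*(b) If $\sqrt n\le\Lambda\le n$, then $\tau_*\ge(\Lambda^2/n)^{1/(d\xi)}$.*

*(c) Always $\tau_*\le n^{1/(d\xi)}A^{-c}$. If $\Lambda\ge n$, then $\tau_*=n^{1/(d\xi)}$ and Theorem 1 is tight up to constants.*

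For comparison, the code of [1] waits for $n-d+1$ workers, which takes order $t_0n^{1/\xi}$ per iteration for fixed $d$. Every scheme that recovers exact gradients takes at least order $t_0n^{1/(d\xi)}$ per iteration (Section 5.2). Part (c) therefore says when exact recovery is the right objective.

Formula (1) comes from the following recursion.

**Lemma 1.** *For $X\ge a\ge1$, define*

$$\theta_d=1,\qquad \theta_r=\max\{X\theta_{r+1}/a,\ (X\theta_{r+1})^{2/3}\}\quad(0\le r<d),$$

*and put $J_r=\min\{a,\sqrt{\theta_r}\}$ and $N_r=(A/a)^2\theta_r$. Then*

$$N_{r+1}=N_rJ_r/X,\qquad 1=\theta_d\le\dots\le\theta_0\le X^d. \tag{2}$$

*If $X=(a\tau)^\xi$ with $\tau\ge1$, then $N_0\ge n$ exactly when $\tau\ge\tau(a)$, and $N_0=n$ when $\tau=\tau(a)$.*

Informally, consider a window of $a$ steps, each lasting $t_0\tau$. One chunk's contribution to the gradient drifts by about $\varepsilon/A$ per step, so about $(A/a)^2$ chunks can go unobserved during the window. Tracking a larger population of $N_r$ chunks requires about $J_r$ queries per chunk. Each query stalls for the whole window with probability $1/X$, so $N_rJ_r/X$ of these chunks lose one more replica. After $d$ losses, at most $(A/a)^2$ chunks may remain.

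## 3 Scheme Construction

Increasing $\Lambda$ by a factor below two enlarges the class of instances and increases $\tau_*$ by at most a constant factor. For the upper bound we may therefore assume that $A$ is a power of two. A *scale* is a number in $\{1,2,4,\dots,A\}$. There are $\Gamma$ scales.

### 3.1 Placement and Schedule

Split the workers into $n/d$ groups of size $d$, and store the same $d$ chunks on all workers of a group. Write $F=\sum_iG_i$, where $G_i$ is the contribution of group $i$. If $A>1$, each $G_i$ is $(dL/A)$-smooth.

For a scale $a$, let $\theta_r(a)$, $J_r(a)$ and $N_r(a)$ be given by Lemma 1 with $X(a)=(a\tau_*)^\xi$. Then $N_0(a)\ge n$ and $N_r(a)\ge1$. Both $\theta_r(a)$ and $J_r(a)$ are nondecreasing in $a$, because $X(a)/a$ is.

Let $B=C_1\Gamma^2$, where $C_1\ge20$ is a constant fixed in Proposition 1. Throughout the upper bound, time is measured in units of

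$$t_u=t_c+t_0B^{1/\xi}\tau_*.$$

In these units, for real $b\ge a\ge1$,

$$\Pr(D>a)\le\frac1{BX(a)},\qquad \Pr(D>b\mid D>a)\le(a/b)^\xi. \tag{3}$$

Training is divided into epochs of $A$ steps. The routine $\mathrm{Estimate}(\ell)$ of Section 4 estimates a sum $\sum_i\delta_i$, where group $i$ can compute $\delta_i$ with one job. It always takes time $(d+3)\ell$.

**Algorithm 1: one epoch, starting from $\beta_0$.**

1. Set $v_0=\mathrm{Estimate}(A)$ with $\delta_i=\nabla G_i(\beta_0)$. If any group enters the rescue step, declare the epoch *idle*. Otherwise it is *active*.
2. For $t=0,\dots,A-1$:
   - If $t\ge1$, let $\ell$ be the largest power of two dividing $t$. Set $v_t=v_{t-\ell}+\mathrm{Estimate}(\ell)$ with $\delta_i=\nabla G_i(\beta_t)-\nabla G_i(\beta_{t-\ell})$.
   - Set $\beta_{t+1}=\beta_t-\eta v_t/\|v_t\|$. If $v_t=0$ or the epoch is idle, set $\beta_{t+1}=\beta_t$ instead.

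An epoch has deterministic length, at most $(d+3)A\Gamma$. The next epoch starts from $\beta_A$.

### 3.2 Reserve Replicas

The *age* of a running job is the time since it started. The current *mass* of a group is

$$\mu=\min\{N_r(a):\ 0\le r\le d,\ a\text{ a scale, and the group has at least $r$ running jobs of age}\ge a\}. \tag{4}$$

Always $\mu\ge1$. A group with several old jobs has small mass. The decoder queries such a group rarely, which keeps its remaining workers in reserve.

## 4 Online Decoding

Let $\kappa_\ell=\Pr(D\le\ell)\ge1/2$.

**Algorithm 2: $\mathrm{Estimate}(\ell)$.** There are $d+3$ stages of length $\ell$. Jobs start only at the beginning of a stage, and none starts in the first stage. After that, the groups act independently. The output is the sum of their reports, with a missing report counted as zero.

1. *Attempts.* For at most $d$ consecutive stages, do the following.
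   - If all workers of the group are busy, go to the rescue step. Otherwise compute $\pi=\min\{1,\mu\ell^2/A^2\}$.
   - If $\pi<1$, send a job to an idle worker with probability $\pi$. If it returns within the stage, report $\delta_i/(\pi\kappa_\ell)$. Stop in every case.
   - If $\pi=1$, send a job to an idle worker. If it returns within the stage, report $\delta_i$ and stop. Otherwise the attempt has failed.

   After $d$ failed attempts, go to the rescue step.

2. *Rescue.* Take the youngest running job of the group. Let $\chi$ be the probability, given its age, that it ends within one stage, and wait for that stage. If it ends, send its worker a new job. If that job returns within the following stage, report $\delta_i/(\chi\kappa_\ell)$.

The set of stuck groups has influenced earlier iterates, so it cannot be treated as a random sample independent of the current point. Which of these groups returns *next* is fresh randomness, and the rescue step uses it. If the chosen job has age $a$, then (3) gives

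$$\chi\ge\frac{\ell}{a+\ell}. \tag{5}$$

**Proposition 1.** *If $C_1$ is large enough, then at every fixed time, for every scale $a$ and every $1\le r\le d$, the expected number of groups with at least $r$ running jobs of age at least $a$ is at most $N_r(a)/(100d)$.*

**Proposition 2.** *Each epoch is idle with probability at most $1/10$. At each step,*

$$\mathbb E\big[\mathbf 1_{\rm active}\,\|v_t-\nabla F(\beta_t)\|^2\big]\le C\,\Gamma^2L^2\eta^2 .$$

## 5 Analysis of Total Computation Time

### 5.1 The Upper Bound

Let $e_t=v_t-\nabla F(\beta_t)$. In an active epoch, smoothness gives

$$F(\beta_{t+1})\le F(\beta_t)-\eta\|\nabla F(\beta_t)\|+2\eta\|e_t\|+L\eta^2/2 .$$

This also holds when $v_t=0$. Run whole epochs with $Q$ steps in total, and output the iterate $\hat\beta$ of a uniformly random step. Summing the inequality and applying Proposition 2 yields

$$\mathbb E\big[\mathbf 1_{\rm active}\|\nabla F(\hat\beta)\|\big]\le\frac{\Delta}{\eta Q}+C\,\Gamma L\eta .$$

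With $\eta=c\varepsilon/(\Gamma L)$ and $Q$ of order $\Gamma K$, the right side is at most $\varepsilon/10$. Since $K\ge Cn$ and $A\le n$, rounding to whole epochs costs only a constant factor.

By Markov's inequality and the bound on idle epochs, $\|\nabla F(\hat\beta)\|\le\varepsilon$ with probability at least $4/5$. The elapsed time is at most $(d+3)\Gamma Qt_u\le C\Gamma^4K(t_c+t_0\tau_*)$. This proves the upper bound in Theorem 1.

### 5.2 The Lower Bound

Fix any placement. At least $n/(d+1)$ chunks have at most $d$ holders. Each of these shares a holder with at most $d^2$ chunks, counting itself. Greedy selection therefore gives

$$h=\gamma n,\qquad \gamma\ge\frac1{d^2(d+1)},$$

*special* chunks whose holder sets are disjoint and have size at most $d$.

An exact gradient requires a response from each of these sets. With constant probability, all workers in one set have delay at least $t_0h^{1/(d\xi)}$. This proves the per-iteration bound quoted in Section 2.2.

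For general algorithms we use a *chain*: a sequence of links with real sizes $s_1,\dots,s_m\ge1$ satisfying $s_{j+1}\le2s_j$. Links are *current* one at a time, beginning with link 1.

- A special chunk is *revealed* for link $j$ when one of its holders completes a job that started while link $j$ was current.
- Link $j$ is *unlocked* as soon as at least one special chunk is revealed for it and fewer than $(A/s_j)^2$ are unrevealed. Link $j+1$ then becomes current.

A *scheduling rule* is any way of starting jobs that uses only past completion times and randomness independent of the durations.

**Proposition 3.** *There is $c_*=c_*(d)>0$ with the following property. Suppose a chain satisfies $\sum_js_j\le c_*K$, and under every scheduling rule its last link is still locked at time $T$ with probability at least $0.9$. Then no scheme with this placement meets the deadline $T$.*

**Proposition 4.** *If $K\ge Cn$, there is such a chain with $T\ge cK(t_c+t_0\tau_*)$.*

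Together they prove the lower bound in Theorem 1. $\square$

**Remark 1.** Cutting the chunks into equal pieces and placing the pieces separately does not help, provided each worker stores at most a $d/n$ fraction of the data and smoothness is assumed only for whole chunks. Select pieces with at most $d$ holders greedily, discarding those that share a holder or a chunk with a selected piece. This gives $h\ge n/((d+1)(d^2+1))$. The proof then applies with the loss of each special chunk carried entirely by its selected piece.

## 6 Numerical Results

The table lists the exponent of $n$ in the slowdown at the tail index $\xi=1.1$ used in [1]. The entries are evaluations of Corollary 1 and of the waiting time in [1], not simulations.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|---|---|---|
| Reed–Solomon code [1] | 0.909 | 0.909 | 0.909 | 0.909 | 0.909 | 0.909 |
| Optimum, $\Lambda\ge n$ | 0.909 | 0.455 | 0.303 | 0.227 | 0.182 | 0.152 |
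| Optimum, $\Lambda=n^{1/2}$ | 0.864 | 0.318 | 0.146 | 0.066 | 0.023 | 0 |
| Optimum, $\Lambda=n^{1/4}$ | 0.614 | 0.068 | 0 | 0 | 0 | 0 |
| Optimum, $\Lambda=1$ | 0.364 | 0 | 0 | 0 | 0 | 0 |

At this tail index, every method without redundancy suffers a polynomial slowdown. For $\Lambda=\sqrt n$, six replicas remove it and five do not.

## 7 Conclusion

We determined the trade-off between storage and training time under Pareto delays, over all placements and first-order algorithms. For $\Lambda\le\sqrt n$, the exponent of the slowdown falls geometrically with the load until it reaches zero, whereas for exact gradient codes it falls only as $1/d$.

The result assumes a fixed load, a known delay law and $K\ge Cn$. It leaves a factor $\Gamma^4$ between the bounds, and it does not address accelerated rates for convex losses.

## References

[1] W. Halbawi, N. Azizan-Ruhi, F. Salehi, B. Hassibi. Improving distributed gradient descent using Reed–Solomon codes. arXiv, 2017.

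[2] R. Tandon, Q. Lei, A. G. Dimakis, N. Karampatziakis. Gradient coding. arXiv:1612.03301.

[3] N. Raviv, I. Tamo, R. Tandon, A. G. Dimakis. Gradient coding from cyclic MDS codes and expander graphs. arXiv:1707.03858.

[4] M. Ye, E. Abbe. Communication-computation efficient gradient coding. arXiv:1802.03475.

[5] S. Li, S. M. Mousavi Kalan, A. S. Avestimehr, M. Soltanolkotabi. Near-optimal straggler mitigation for distributed gradient methods. arXiv:1710.09990.

[6] S. Wang, J. Liu, N. Shroff. Fundamental limits of approximate gradient coding. arXiv:1901.08166.

[7] H. Wang, Z. Charles, D. Papailiopoulos. ErasureHead: distributed gradient descent without delays using approximate gradient coding. arXiv:1901.09671.

[8] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387.

[9] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929.

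[10] A. Tyurin, K. Gruntkowska, P. Richtárik. Freya PAGE. arXiv:2405.15545.

[11] A. Maranjyan, O. Shaikh Omar, P. Richtárik. MindFlayer SGD. arXiv:2410.04285.

[12] G. Begunov, A. Tyurin. Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802.

[13] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH. ICML, 2017.

[14] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER. NeurIPS, 2018.

[15] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[16] D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. JASA, 1952.

[17] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[18] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

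## Appendix

### A.1 Proof of Lemma 1 and Corollary 1

The increasing map $\theta\mapsto\theta\min\{a,\sqrt\theta\}$ has inverse $y\mapsto\max\{y/a,y^{2/3}\}$. Hence $\theta_rJ_r=X\theta_{r+1}$. Since $X\ge a\ge1$, we also have $\theta_{r+1}\le\theta_r\le X\theta_{r+1}$. This proves (2).

Let $U(\theta)=X\theta/a$ and $V(\theta)=(X\theta)^{2/3}$. Both maps are increasing, so $\theta_0$ is the largest value at $1$ of a composition of $d$ of them. Since $V\circ U=(X/a)^{2/3}V\le U\circ V$, it is best to apply all copies of $V$ first. Thus

$$\theta_0=\max_jU^j(V^{d-j}(1))=\max_jX^{c_j}a^{-j}.$$

Substituting $X=(a\tau)^\xi$ proves the rest of the lemma.

For part (a) of the corollary, $A^2\ge n$, so $\nu:=n(a/A)^2\le a^2$. We claim that $\theta_0\ge\nu$ implies $V^d(1)\ge\nu$. This is clear if the recursion always uses $V$. Otherwise, at the first step $i$ where $U$ is strictly larger, $V^i(1)>a^2\ge\nu$, and $V^i(1)$ is nondecreasing in $i$.

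So $\tau_*$ is the least $\tau\ge1$ such that $(a\tau)^{\xi c_0}\ge n(a/A)^2$ on $[1,A]$. Both sides are powers of $a$, so only the endpoints matter. The inequality is automatic at $a=1$, and $a=A$ gives (a).

Part (b) follows by taking $a=1$, because $c_j\le c_d=d$. The same calculation gives $\tau_*=n^{1/(d\xi)}$ when $A=1$. Finally, the term $j=d$ in (1) equals

$$n^{1/(d\xi)}a^{-(1-1/\xi)}(a/A)^{2/(d\xi)}.$$

This is at most $n^{1/(d\xi)}A^{-c}$ for $c=\min\{1-1/\xi,1/(d\xi)\}$. The latter quantity is at least $1$, which proves (c). $\square$

### A.2 Proof of Proposition 1

Fix a group and a scale $a$. In this proof, the history includes the duration of each job from the moment it starts. Durations of later jobs and later sampling coins are independent of this history.

Call a job *long* if its duration exceeds $a$. Call it an *$r$-job* if it is long and at least $r-1$ other long jobs of the group are running when it starts. Let $W_r$ be the supremum, over intervals of length $a$, of the expected number of $r$-jobs started in the interval. Put $W_0=1$.

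**Jobs that overlap an interval.** Fix an interval $I$ of length $a$, and divide the time before it into intervals of the same length. For $u\ge2$, a job from the $u$-th preceding interval can reach $I$ only if it lasts at least $(u-1)a$. By (3), for $r\ge1$,

$$\mathbb E[\#\{r\text{-jobs running at some time in }I\}]\le W_r\Big(2+\sum_{u\ge1}u^{-\xi}\Big)\le CW_r. \tag{6}$$

**Jobs started while $r$ long jobs are running.** Let $r\ge1$. Charge each such job started in $I$ to the youngest long job $Y$ running at that moment. Then $Y$ is an $r$-job.

Condition on the history at the start of $Y$. Let $I_Y$ be the part of $I$ during which $Y$ and at least $r-1$ older jobs are running. This interval is determined by the history, and every job charged to $Y$ starts in it.

No job starts while $Y$ has age strictly between $0$ and $1$. Split the rest of $I_Y$ according to whether the age of $Y$ lies in $[b,2b)$ for a scale $b<a$, or is at least $b=a$. There are at most $\Gamma$ pieces. The piece indexed by $b$ has length at most $b$, and on it $\mu\le N_r(b)$.

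This piece contains at most $1+b/\ell$ beginnings of stages of length $\ell$. At each of them, an attempt starts a job with probability at most $\min\{1,\theta_r(b)\ell^2/b^2\}$. The expected number of such jobs is therefore at most

$$1+\min\{b/\ell,\ \theta_r(b)\ell/b\}\le1+J_r(b)\le2J_r(a).$$

Summing over $\ell$ and $b$, attempts start at most $2\Gamma^2J_r(a)$ jobs in $I_Y$ in expectation.

Each rescue job is triggered by the completion of a distinct job of duration greater than $1$. Among rescue jobs started in $I_Y$, at most $d+1$ have triggers that started before $I_Y$. A job started in $I_Y$ lasts longer than $1$ with probability at most $1/2$. So the expected total number $z$ of jobs started in $I_Y$, which is finite, satisfies

$$z\le2\Gamma^2J_r(a)+d+1+z/2.$$

Hence $z\le C\Gamma^2J_r(a)$. For $r=0$, the same bound holds for all of $I$, since always $\mu\le N_0(a)$.

**The recursion.** A newly started job is long with probability at most $1/(BX(a))$. Together with (6), this gives

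$$W_{r+1}\le\frac{C\Gamma^2}{B}\cdot\frac{J_r(a)}{X(a)}\,W_r\qquad(0\le r<d).$$

By (2) and $n\le N_0(a)$, we obtain $nW_r\le(C/C_1)^rN_r(a)$.

If the group has $r$ running jobs of age at least $a$, the youngest of them is an $r$-job. By (6), this has probability at most $CW_r$. Sum over the at most $n$ groups and take $C_1$ large. $\square$

### A.3 Proof of Proposition 2

Because the first stage of $\mathrm{Estimate}(\ell)$ starts no jobs, every job found running at the beginning of a later stage has age at least $\ell$.

**Idle epochs.** In $\mathrm{Estimate}(A)$ we always have $\pi=1$. A group enters rescue only if all its workers are busy at one of the $d$ attempt stages, or if $d$ attempts fail. By Proposition 1, (2) and (3), the probability that some group does so is at most

$$d\cdot\frac{N_d(A)}{100d}+\frac{n}{(BX(A))^d}\le\frac1{100}+\frac1B<\frac1{10}.$$

In an active epoch, $v_0$ is exact.

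**Unbiasedness.** Consider a later call to $\mathrm{Estimate}(\ell)$. Now condition only on what the taskmaster has observed before the call. This fixes the vectors $\delta_i$ and whether the epoch is active. The remaining durations of running jobs are conditionally independent, with laws determined by their ages. The groups therefore act independently.

A group either reports $\delta_i$ exactly, reaches an attempt with $\pi<1$, or enters rescue. Given that it reaches one of the last two steps, it reports $\delta_i/q$ with probability $q$ and zero otherwise, where $q=\pi\kappa_\ell$ or $q=\chi\kappa_\ell$. Its error thus has mean zero and second moment at most $\|\delta_i\|^2/q$. The variances of different groups add.

**Variance.** We have $\|\delta_i\|\le dL\eta\,\ell/A$ and $\kappa_\ell\ge1/2$. It suffices to bound the expected sum of $(\ell/A)^2/\pi$ and $(\ell/A)^2/\chi$ over the groups that reach these steps, on the event that the epoch is active. There are three contributions.

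1. *Attempts with $\pi<1$.* Here $(\ell/A)^2/\pi=1/\mu$. By (4) and Proposition 1, at any fixed stage the expected sum of $1/\mu$ over groups is at most $(d+1)\Gamma$. Indeed, each pair $(r,a)$ contributes at most $1$. There are $d$ attempt stages.

2. *Rescue after $d$ failures.* A group reaches this step with probability at most $X(\ell)^{-d}$. Its youngest job has age $\ell$, so $\chi\ge1/2$. The contribution is at most $2n(\ell/A)^2X(\ell)^{-d}\le2$, because $n(\ell/A)^2\le\theta_0(\ell)\le X(\ell)^d$.

3. *Rescue with all workers busy.* Suppose the youngest job has age in $[b,2b)$ for a scale $\ell\le b<A$. Then $1/\chi\le3b/\ell$ by (5). The expected number of such groups at a fixed stage is at most $N_d(b)=(A/b)^2$, so they contribute at most $3\ell/b$. These bounds sum to at most $6$.

   The expected number of groups whose youngest job has age at least $A$ is at most $N_d(A)=1$. In an active epoch, every group had an idle worker during the first call. Its youngest job therefore started in this epoch and has age at most $(d+3)A\Gamma$. These groups contribute at most $C\Gamma$ per stage.

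Thus one call has expected squared error at most $C\Gamma L^2\eta^2$ on the active event. The error $v_t-\nabla F(\beta_t)$ is the sum of the errors of at most $\Gamma$ calls. These are martingale differences, so their second moments add. $\square$

### A.4 Proof of Proposition 3

**The instance.** Let $M$ be large. For each link $j$, draw independent vectors $u_j,g_{j,1},\dots,g_{j,h}\sim\mathcal N(0,I_M/M)$. Define the *shares*

$$z_{j,i}=u_j+b_j(g_{j,i}-\bar g_j),\qquad b_j=8ns_j/A,$$

where $\bar g_j$ is the average of the $g_{j,i}$. The shares of link $j$ average to $u_j$.

Let $\rho(v)=v/\sqrt{1+\|v\|^2}$. Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,1/2]$, equals $1$ on $[3/4,\infty)$, and has $\psi'\le8$. For $x=(x_1,\dots,x_m)\in(\mathbb R^M)^m$, put $v_j=x_j/s_j$ and $y_j=\langle u_j,\rho(v_j)\rangle$, with $y_0=1$. With $\omega=10^{-5}$, set

$$F_i(x)=\sum_{j=1}^ms_j\Big[\frac\omega2\|v_j\|^2-\psi(y_{j-1})\big(2+\langle z_{j,i},\rho(v_j)\rangle\big)\Big].$$

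Give the $i$-th special chunk the loss $(n/h)F_i$, and give all other chunks the zero loss. The total loss is

$$F(x)=\sum_{j=1}^ms_j\Big[\frac\omega2\|v_j\|^2-\psi(y_{j-1})(2+y_j)\Big].$$

For large $M$, with probability at least $0.99$, all $u_j$ and $g_{j,i}$ have norms in $[0.9,1.1]$. Call this event $\mathcal E$.

**Smoothness and range on $\mathcal E$.** The first two derivatives of $\rho$ are bounded independently of $M$. As a function of $(v_{j-1},v_j)$, the $j$-th bracket of $F_i$ therefore has Hessian norm at most $C(1+\|z_{j,i}\|)$. Since $s_j\le2s_{j-1}$, the $j$-th term has Hessian norm in $x$ at most

$$C(1+\|z_{j,i}\|)/s_j\le Cn/A\le C\Lambda.$$

Each block $x_j$ occurs in at most two terms. The same calculation applies to $F$, with $u_j$ in place of $z_{j,i}$. Thus, for some $C_0=C_0(d)$, the loss $F$ is $C_0$-smooth and every chunk is $C_0\Lambda$-smooth. Also $F(0)-\inf F\le4\sum_js_j$.

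**A large gradient on $\mathcal E$.** We claim that

$$y_m<3/4\quad\Longrightarrow\quad\|\nabla F(x)\|>\omega/2. \tag{7}$$

Take the first $j$ with $y_j<3/4$, and drop the index $j$ from $u_j,v_j,y_j$. With $R=\sqrt{1+\|v\|^2}$,

$$\nabla_{x_j}F=\omega v-\frac\zeta R\big(I-\rho(v)\rho(v)^{\mathsf T}\big)u,\qquad \zeta=1+\frac{s_{j+1}}{s_j}\psi'(y)(2+y_{j+1})\in[1,51],$$

where $\zeta=1$ if $j=m$. In particular,

$$\langle\nabla_{x_j}F,u\rangle=\omega yR-\zeta(\|u\|^2-y^2)/R.$$

There are three cases.

- If $y\le-3/4$, this inner product is at most $-3\omega/4$.
- If $|y|<3/4$ and $R\le100$, it is at most $75\omega-0.0024<-10^{-3}$.
- If $R>100$, then $\langle\nabla_{x_j}F,v/\|v\|\rangle\ge99\omega-57/R^3>9\cdot10^{-4}$.

Each case proves (7).

Now replace every loss $f(x)$ by $(L\alpha^2/C_0)f(\beta/\alpha)$, where $\alpha=2C_0\varepsilon/(\omega L)$. The instance becomes admissible if $\sum_js_j\le c_*K$ with $c_*=\omega^2/(16C_0)$, and the gradient bound in (7) becomes $\varepsilon$. We continue to use the coordinates $x$.

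**What a set of shares reveals.** Let $S\subseteq\{1,\dots,h\}$ be nonempty with $h-|S|\ge(A/s_j)^2$. The average $\bar z_S$ of the shares indexed by $S$ has covariance $(1+\sigma^2)I_M/M$, where

$$\sigma^2=b_j^2\,\frac{h-|S|}{h|S|}\ge64.$$

Put $\hat u=\bar z_S/(1+\sigma^2)$. By symmetry, $u_j-\hat u$ is uncorrelated with every share in $S$, and hence independent of them. The vectors $\hat u$ and $u_j-\hat u$ are centered Gaussians with covariances at most $I_M/(65M)$ and $I_M/M$. For $S=\emptyset$, put $\hat u=0$.

Suppose a point $x$ depends only on the shares in $S$ and on variables independent of link $j$. Since $\|\rho\|\le1$,

$$\Pr(y_j>1/2)\le\Pr(\|\hat u\|>1/4)+\Pr\big(\langle u_j-\hat u,\rho(v_j)\rangle>1/4\big)\longrightarrow0 \tag{8}$$

as $M\to\infty$, uniformly in how $x$ is chosen. This probability is not conditioned on $\mathcal E$.

**The truncated run.** Run the scheme with modified answers. For a job started while link $j$ is current, delete from $F_i$ all terms containing $\psi(y_{j'})$ with $j'\ge j$. The answer then involves only $u_1,\dots,u_{j-1}$ and $z_{1,i},\dots,z_{j,i}$. It equals the true answer whenever $y_{j'}\le1/2$ for all $j'\ge j$. After the last link is unlocked, use true answers.

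This run is a scheduling rule, with the hidden vectors as part of its randomness. By time $T$ it submits at most $2n(T/t_0+1)+1$ points, counting the output.

Fix a link $j$, a set $S$ as above or empty, and an index $q$. Repeat the truncated run with $u_j$ and the shares $z_{j,i}$, $i\notin S$, replaced by zero. Its $q$-th point, taken to be zero if there is none, satisfies the hypothesis of (8).

Suppose the original truncated run submits its $q$-th point while link $j$ is locked and has revealed set $S$. No answer delivered so far involves a replaced vector, so the two $q$-th points coincide.

The number of triples $(j,S,q)$ does not depend on $M$. By (8) and a union bound, for large $M$ the following holds with probability at least $0.99$: every point submitted by time $T$ has $y_j\le1/2$ for every link $j$ that is locked at that moment. On this event, the truncated run and the true run, given the same seed and durations, agree through time $T$.

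Consequently, with probability at least $0.9-0.01-0.01$, the instance is admissible and the true output has $y_m\le1/2$. By (7), its gradient norm exceeds $\varepsilon$. Some admissible instance therefore makes the scheme fail with probability greater than $1/3$. $\square$

### A.5 Proof of Proposition 4

Every link stays current for at least $t_c+t_0$. A chain of $\lfloor c_*K\rfloor$ links of size $1$ thus gives $T\ge cK(t_c+t_0)$. It remains to obtain $T\ge cKt_0\tau(a)$ for an $a$ maximizing $\tau(a)$.

Let $C_2=1600d/\gamma$. We may assume $\tau(a)^\xi\ge C_2$, since otherwise the first chain suffices. Apply Lemma 1 with $X=(a\tau(a))^\xi$. Then $N_0=n$, every $N_r\ge1$, and $N_{r+1}/N_r=J_r/X\le1/4$. Define

$$P_r=\lceil\gamma N_r\rceil,\qquad \bar s_r=\frac{2a}{\sqrt\gamma\,J_r},\qquad H=t_0(X/C_2)^{1/\xi}.$$

Then $P_0=h$, the sizes $\bar s_r\ge1$ are nondecreasing in $r$, and

$$(A/\bar s_r)^2\le\gamma N_r/4\le P_r/4. \tag{9}$$

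**Blocks.** A *block* consists of phases $r=0,\dots,d$. Phase $r$ has $\lceil J_r\rceil$ links of size $\bar s_r$. Between phases $r$ and $r+1$, insert links of sizes $2\bar s_r,4\bar s_r,\dots$ for as long as these are smaller than $\bar s_{r+1}$. The sizes in a block sum to at most $Ca$. Since $K\ge Cn$ and $a\le n$, we can concatenate $Q\ge cK/a$ blocks into a chain of total size at most $c_*K$.

We show that, given the history at its start, a block lasts longer than $H$ with probability at least $0.99$.

**Losing one replica per phase.** Call a job *long* if its duration exceeds $H$. Each new job is long with probability at least $C_2/X$.

Let $\mathcal G_0$ be the set of special chunks. Suppose a set $\mathcal G_r$ of $P_r$ chunks has been defined, where $r<d$. A *trial* is a job started during phase $r$ at a holder of a chunk in $\mathcal G_r$ that has not yet been *hit* in this phase. A long trial hits its chunk. Simultaneous jobs are considered in a fixed order. If at least $P_{r+1}$ chunks are hit, let $\mathcal G_{r+1}$ consist of the first $P_{r+1}$ of them.

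Suppose the phase ends with fewer than $P_{r+1}$ hits. Then fewer than $\gamma N_{r+1}\le P_r/4$ chunks were hit. By (9), each link of the phase required a job at more than $P_r/2$ chunks of $\mathcal G_r$ that were never hit. The number of trials was therefore at least

$$J_rP_r/2\ \ge\ \gamma N_{r+1}X/2 .$$

The durations of successive trials are independent and identically distributed. Extend their sequence by independent copies if necessary. Among the first $\lceil\gamma N_{r+1}X/2\rceil$ of them, the number of long durations is binomial. Since $P_{r+1}\le2N_{r+1}$, its mean is at least

$$C_2\gamma N_{r+1}/2\ \ge\ 400\,dP_{r+1}.$$

By Chebyshev's inequality, it is smaller than $P_{r+1}$ with probability at most $1/(100d)$.

Thus, outside an event of probability $0.01$, a block that reaches its last phase has produced $\mathcal G_0\supseteq\dots\supseteq\mathcal G_d$. Every chunk in $\mathcal G_d$ has received $d$ long jobs during the block.

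**The last phase.** Suppose that such a block ends within time $H$. All these long jobs are then still running at its end, so they occupy $d$ distinct holders of each chunk in $\mathcal G_d$. A special chunk has at most $d$ holders. Hence none of these $P_d$ chunks can be revealed in phase $d$. By (9), that phase cannot end, a contradiction.

The expected number of blocks that end within time $H$ of their start is therefore at most $0.01Q$. By Markov's inequality, with probability at least $0.98$ at most half of the blocks do so. On this event, the last link is still locked at time

$$QH/2\ \ge\ cKt_0\tau(a).$$

Taking the better of the two chains proves the proposition. $\square$
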